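# Improved packing theorems for Steiner trees and proper functions

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many edge-disjoint solutions to a network design problem a graph must contain if every required cut is large. We show that a terminal set of edge-connectivity $3k+O(\sqrt k)$ is spanned by $k$ edge-disjoint Steiner trees. For large $k$ this improves on the best previous bound, $5k+4$; Kriesell has conjectured $2k$. Our trees come from connectors, for which the constant 3 is optimal, so the result proves a conjecture of West and Wu up to the lower-order term. For an arbitrary proper function with range $\{0,1\}$, and in particular for Steiner forests, we show that $8k+O(\sqrt k)$ suffices. The previous constants for this problem were 30 or more. Both proofs give deterministic polynomial-time algorithms.

## 1 Introduction

In a network design problem we are given an undirected graph $G=(V,E)$ and a function that says how many edges a solution must contain in each cut. Goemans, Goldberg, Plotkin, Shmoys, Tardos, & Williamson [8] build a highly connected network in layers, each of which solves a problem with requirements in $\{0,1\}$. This paper studies the converse question. Can a highly connected network be taken apart into many solutions of a $\{0,1\}$ problem?

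Let $h$ be a proper function with range $\{0,1\}$, and suppose that every set $S$ with $h(S)=1$ has at least $K$ edges in its cut. Giving each edge the value $1/K$ yields a feasible solution to the linear programming relaxation. The primal-dual algorithm [9] is within a factor of 2 of this relaxation for every cost function. By duality, $G$ therefore has a *fractional* packing of solutions of value $K/2$. Integral packings are much less well understood.

The central case is that of Steiner trees. Kriesell [13] conjectured that a $2k$-edge-connected terminal set $T$ is spanned by $k$ edge-disjoint trees, and proved this when all non-terminals have even degree. Frank, Király, & Kriesell [6] showed that $3k$ suffices when no two non-terminals are adjacent. Lau [15] obtained the first linear bound for general graphs, $24k$. It was improved to $6.5k$ by West & Wu [20], and to $5k+4$ by DeVos, McDonald, & Pivotto [5].

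West & Wu also introduced *connectors*, which are systems of edge-disjoint paths that behave like a spanning tree on $T$. They conjectured that connectivity $3k$ yields $k$ edge-disjoint connectors.

For Steiner forests, Chekuri & Shepherd [3] proved the bound $2k$ in Eulerian graphs, and Lau [14] gave a linear bound for general graphs. Zeng [21] has recently revisited and corrected the extension theorem behind Lau's bound.

| Objects packed | Previous connectivity bound | This paper |
|---|---|---|
| Steiner trees | $5k+4$ [5] | $3k+O(\sqrt k)$ |
| Connectors | $6k+6$ [5] | $3k+O(\sqrt k)$ |
| Steiner forests, proper $\{0,1\}$-functions | $Ck$ with $C\ge 30$ [14, 21] | $8k+O(\sqrt k)$ |

*Figure 1: Connectivity that guarantees $k$ edge-disjoint solutions in a general graph.*

Our main result is that a $K$-edge-connected terminal set has at least $\lfloor K/3-6\sqrt K\rfloor$ edge-disjoint connectors, and hence as many Steiner trees. For connectors the factor $1/3$ cannot be improved. We then deduce that every proper $\{0,1\}$-function whose required cuts have at least $K$ edges has at least $\lfloor K/8-5\sqrt K\rfloor$ edge-disjoint solutions. No packing can be larger than the smallest required cut, so these are approximation algorithms whose guarantees tend to 3 and 8 as that cut grows.

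We do not reach Kriesell's constant 2. Our bounds also improve on the earlier ones only when $k$ is large; for Steiner trees, $k\ge404$ is enough.

The earlier proofs split the graph along a tight cut, solve one side, and extend the solution to the other side. They must allow for whatever the first solution does on the cut, and this is costly. We treat a whole laminar family of tight cuts at once. In a minimal instance, this family forces the non-terminals to induce a forest of maximum degree three. Every matching in that forest determines a system of edge-disjoint paths between terminals, and the average of three such systems supports $K/3$ connectors. We then round the three matchings to one, losing only $O(\sqrt K)$.

Several ingredients come from elsewhere.

- The reduction to degree three is used in [6, 15].
- The uncrossing is that of weakly supermodular functions [8, 11].
- Building a tree separately within each set of a laminar family appears in Klein & Olver [12].
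- Our rounding lemma combines the counting argument of Beck & Fiala [2] with iterative refinement, as in Linhares, Olver, Swamy, & Zenklusen [16].
- Merging matchings by cutting alternating paths into short pieces goes back to Arora, Frieze, & Kaplan [1].
- Contracting a minimal set with a small cut is the approach to forests in [3, 14].

Section 2 gives definitions and the rounding lemma. Section 3 proves the theorem on connectors and shows that its constant is tight. Section 4 treats proper functions.

## 2 Preliminaries and Definitions

Graphs may have parallel edges, which are listed one by one in the input. Loops are discarded whenever they arise. We write $\delta(S)$ for the set of edges with exactly one end in $S$, and $d(S)=|\delta(S)|$. A set $T$ of *terminals* is *$K$-connected* if $d(S)\ge K$ whenever both $S$ and $V-S$ contain a terminal.

A function $h:2^V\to\{0,1\}$ is *proper* if $h(V)=0$, $h(S)=h(V-S)$ for all $S$, and $h(A\cup B)\le\max\{h(A),h(B)\}$ for disjoint $A$ and $B$. An edge set *covers* $h$ if it meets $\delta(S)$ whenever $h(S)=1$.

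A *trail* is a walk that repeats no edge. A *$T$-connector* is a set of $|T|-1$ edge-disjoint trails whose pairs of ends form a spanning tree on $T$. Trails can be shortened to paths and cut at interior terminals, so for packing purposes this agrees with the definition in [20]. The edges of a $T$-connector contain a Steiner tree for $T$.

To *split off* two edges $uv$ and $vw$ at $v$ is to replace them by an edge $uw$.

**Theorem 2.1** (Mader [17]) *Let $v$ be a vertex of a connected graph. If $v$ has degree 2 or at least 4, and meets no cut-edge, then some pair of edges can be split off at $v$ without changing the edge-connectivity between any two other vertices.*

We will also use auxiliary graphs with nonnegative weights, whose edges we call *links*. For a partition $P$ of the vertices of such a graph, let $w(P)$ be the total weight of the links between different parts. The *strength* of the graph is

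$$\min_{|P|\ge2}\frac{w(P)}{|P|-1}.$$

A graph with one vertex has infinite strength. The strength of a collection of graphs is the least strength of a member. Changing the weights by a vector of $\ell_1$-norm at most $D$ lowers the strength by at most $D$. Strength, together with a minimizing partition, can be computed in polynomial time [4].

**Theorem 2.2** (Nash-Williams [18], Tutte [19]) *If all weights are 0 or 1 and the strength is at least the integer $k$, then the links of weight 1 contain $k$ disjoint spanning trees.*

These trees can be found in polynomial time by matroid partitioning. In the next lemma, $H/P$ is obtained from $H$ by contracting each part of $P$.

**Lemma 2.3** *Let $P$ be a partition of the vertices of a weighted graph $H$, and let $\kappa\ge0$.*

(a) *If $H$ has strength at least $\kappa$ and $w(P)=\kappa(|P|-1)$, then $H/P$ and the induced graphs $H[X]$, $X\in P$, have strength at least $\kappa$.*

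(b) *If $H/P$ and all $H[X]$, $X\in P$, have strength at least $\kappa$, then so does $H$.*

*Proof:* In (a), the claim for $H/P$ is immediate. If $Q$ is a partition of $X\in P$, then refining $P$ by $Q$ gives $w(P)+w(Q)\ge\kappa(|P|+|Q|-2)$. Hence $w(Q)\ge\kappa(|Q|-1)$.

For (b), let $Q$ be any partition, and let $J$ be the finest common coarsening of $P$ and $Q$. Let $q_X$ be the number of parts of $Q$ that meet $X$. Then $\sum_{X\in P}(q_X-1)\ge|Q|-|J|$. The links that lie inside parts of $P$ and cross $Q$ therefore weigh at least $\kappa(|Q|-|J|)$. The links that cross $J$ are different from these, also cross $Q$, and weigh at least $\kappa(|J|-1)$. ∎

The loss in our rounding lemma does not depend on the number or the size of the graphs.

**Lemma 2.4** *Consider a collection of graphs with disjoint link sets. Let $w^0$ be a rational vector on the links. Let $A_1,\dots,A_s$ be lists of rational vectors, called options, each option having $\ell_1$-norm at most $D$. Suppose that*

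$$w=w^0+a_1+\dots+a_s$$

*is nonnegative for every choice of $a_j\in A_j$. Suppose also that, for some probability distributions on the lists, the expectation of $w$ has strength at least $\kappa$. Then one can find in polynomial time a choice for which $w$ has strength at least $\kappa-2D$.*

*Proof:* We may assume $\kappa>0$. We maintain a collection of graphs called *pieces*, each either active or retired. Initially the given graphs are the pieces, and all are active. We also delete options from the lists as we go.

Call an option *free* if its list still has at least two options. The *load* of a piece is the sum, over all free options, of the $\ell_1$-norm of the option restricted to the links of that piece.

Let $\Pi$ be the polytope of probability distributions on the current lists for which every active piece has strength at least $\kappa$ under the expected weights. It is initially nonempty. While there are free options, take a vertex $p$ of $\Pi$ and perform one of the following steps.

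1. Delete an option that has probability 0.
2. If an active piece $H$ has a partition $P$ with $1<|P|<|V(H)|$ and $w(P)=\kappa(|P|-1)$ at $p$, replace $H$ by the active pieces $H/P$ and $H[X]$, $X\in P$. Discard pieces with one vertex.
3. Retire an active piece whose load is at most $2D$.

Each step keeps $p$ feasible; for step 2 this is Lemma 2.3(a).

We claim that some step always applies. Suppose not, and let $n>0$ be the number of free options. The only constraints tight at $p$ are one equation for each list and at most one inequality for each active piece, namely the one for its partition into singletons. The free options lie in at most $n/2$ lists. Since $p$ is a vertex, there are at least $n/2$ active pieces, and their loads sum to more than $Dn$. But the pieces have disjoint link sets, so their loads sum to at most $Dn$, a contradiction.

When no free option remains, every list has a single option, and we retire any pieces that are still active. Each piece has strength at least $\kappa$ when it is retired. After that, its weights change in $\ell_1$-norm by at most its load at that time. So its final strength is at least $\kappa-2D$. By Lemma 2.3(b), the same bound holds for the given graphs.

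Step 2 preserves $\sum_H(|V(H)|-1)$ and increases the number of pieces, so the number of steps is polynomial. Strength computations give a separation routine for $\Pi$, so a vertex can be found in polynomial time [10]. A partition for step 2 can be found by contracting each pair of vertices in turn and computing the strength. ∎

## 3 Packing Steiner Trees

**Theorem 3.1** *Let $T$ be $K$-connected, with $|T|\ge2$, and let $k$ be a positive integer with $k\le K/3-6\sqrt K$. Then $G$ contains $k$ edge-disjoint $T$-connectors, and they can be found in polynomial time. In particular, $K\ge3k+32\sqrt k+324$ suffices.*

We prove a rooted version, which we will need again in Section 4.

**Proposition 3.2** *Let $T$ be $K$-connected, with $|T|\ge2$. Let $r\in T$ have degree $K$, let $R\subseteq\delta(r)$, and let $k$ be a positive integer with*

$$k\le\frac{K-|R|}{3}-6\sqrt K.$$

*Then one can find in polynomial time the following, all mutually edge-disjoint:*

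- *$k$ connectors for $T-r$ in $G-r$;*
- *for each $e\in R$, a trail from $r$ to $T-r$ that begins with $e$ and does not return to $r$.*

Theorem 3.1 follows by joining a new terminal $r$ to one of the old terminals by $K$ parallel edges, and taking $R=\emptyset$. Note that the hypothesis on $k$ forces $K>324$.

The proof has three parts. We first describe the structure of a minimal instance. We then reduce the problem to choosing a matching, and exhibit a good fractional matching. Finally, we round that fractional matching.

### 3.1 Minimal instances

For each $t\in T-r$, add a vertex $t'$ joined to $t$ by $K$ parallel edges, and make $t'$ a terminal in place of $t$. The terminals remain $K$-connected, and now all have degree $K$. Next, delete edges and split off pairs at non-terminals for as long as this is possible while keeping the terminals $K$-connected. Remove isolated vertices. Each operation reduces the number of edges, so this takes polynomial time.

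The edges of the resulting graph stand for edge-disjoint trails whose interior vertices are non-terminals. Terminal degrees remain exactly $K$. In particular, the edges at $r$ correspond one-to-one to the original edges at $r$, and we keep the name $R$ for the corresponding subset.

We will construct the required trails in this reduced graph, with no terminal in the interior of any trail. Expanding their edges and removing the edges $tt'$ then proves the proposition for the original graph. Until the end of the proof, $G=(V,E)$ and $T$ denote the reduced instance.

Call a set $S\subseteq V-r$ *tight* if it contains a terminal and $d(S)=K$.

**Lemma 3.3** *Every edge lies in the cut of a tight set, and every non-terminal has degree 3.*

*Proof:* The first claim holds because no edge can be deleted. For the same reason, $G$ is connected. It has no cut-edge, since a cut-edge would either separate two terminals or be deletable. The second claim now follows from Theorem 2.1. ∎

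Two sets *cross* if they intersect and neither contains the other. A family is *laminar* if no two of its members cross.

**Lemma 3.4** *One can find in polynomial time a laminar family $\mathcal L$ of tight sets such that every edge lies in the cut of some member, and such that $\mathcal L$ contains $V-r$ and all singletons $\{t\}$, $t\in T-r$.*

*Proof:* Let $A$ and $B$ be crossing tight sets. If $A\cap B$ contains a terminal, put $X=A\cap B$ and $Y=A\cup B$. Otherwise put $X=A-B$ and $Y=B-A$. In both cases $X$ and $Y$ contain terminals and avoid $r$, and the incidence vectors satisfy

$$\chi_{\delta(X)}+\chi_{\delta(Y)}\le\chi_{\delta(A)}+\chi_{\delta(B)}.$$

Since $d(X),d(Y)\ge K$, both sets are tight and equality holds.

Start with $V-r$ and the singletons. Suppose that an edge $e$ lies in the cut of no current member. Find a tight set $A$ with $e\in\delta(A)$ by minimum cut computations. If $A$ crosses a member $B$, replace $A$ by whichever of $X$ and $Y$ has $e$ in its cut. The new set does not cross $B$, and by laminarity every member that it crosses also crosses $A$. Repeating this, we obtain a tight set that crosses no member, and we add it to the family. ∎

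The *children* of $S\in\mathcal L$ are the maximal members properly contained in $S$. The members without children are exactly the terminal singletons. For $v\ne r$, let $S(v)$ be the smallest member containing $v$. We say that an edge $vw$ *goes up* at $v$ if $w\notin S(v)$, and *goes down* at $v$ otherwise.

Suppose that $vw$ goes down at $v$. Some member of $\mathcal L$ separates $v$ from $w$, so $w$ lies in a child of $S(v)$. We say that the edge *enters* this child. It then goes up at $w$. At a terminal other than $r$, all edges go up.

Let $G^*$ be obtained from $G$ by replacing each terminal, including $r$, by a separate leaf for each of its edges.

**Lemma 3.5** *At a non-terminal, at most one edge goes up, and the edges that go down enter different children. The graph $G^*$ is a forest.*

*Proof:* Let $v$ be a non-terminal, so that $v$ has degree 3. If two edges go up at $v$, then $d(S(v)-v)\le K-1$. If two edges at $v$ enter the same child $C$, then $d(C+v)\le K-1$. Either way the terminals would not be $K$-connected.

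A cycle of $G^*$ would consist of non-terminals. Choose a vertex $v$ on it with $S(v)$ minimal. Both cycle edges at $v$ would then go up, which is impossible. ∎

From now on, a *matching* means a matching in $G^*$, that is, a set of edges no two of which share a non-terminal.

### 3.2 From matchings to connectors

Call an edge a *peak* if it does not meet $r$ and goes up at both ends. The ends of a peak lie in different children of the smallest member of $\mathcal L$ that contains both of them.

Let $y\in[0,1]^E$. For each $S\in\mathcal L$ that has children, we define a weighted graph $H_S$ whose vertices are the children of $S$. It has two kinds of links.

(i) Each peak $e$ joining two children of $S$ gives a link between them, of weight $1-y(e)$.

(ii) Let $v$ be a non-terminal with $S(v)=S$, and let $e$ be an edge at $v$ such that the other two edges at $v$ go down. This gives a link between the two children that those edges enter, of weight $y(e)$.

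Let $\sigma(y)$ be the strength of the collection of all the $H_S$. Each coordinate $y(e)$ occurs in the weights of at most three links. If $e$ meets $r$, it occurs in at most one.

**Lemma 3.6** *If $N$ is a matching disjoint from $R$ and $\sigma(\chi_N)\ge k$, then the trails required by Proposition 3.2 exist, with no terminals in their interiors.*

*Proof:* Suppose that $v$ is a non-terminal at which an edge $e\notin N$ goes up. At least one of the two edges going down at $v$ is not in $N$. Fix such an edge, and call it the *continuation* of $e$ at $v$. If we enter a vertex $v$ along an edge outside $N$ that goes up at $v$, we can follow continuations until we reach a terminal. This descent stays inside $S(v)$.

We build one path for each link of weight 1 and for each edge of $R$.

- For a link of type (i), start with its peak, which is not in $N$, and descend from both ends.
- For a link of type (ii), the edge $e$ is in $N$, so the other two edges at $v$ are not. Start with these two edges and descend.
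- For $e\in R$, start with $e$ and descend from the end other than $r$.

The path for a link joins two terminals, one in each of the children joined by the link, and it avoids $r$.

These paths are edge-disjoint. First, no starting edge is a continuation. Peaks and edges at $r$ go down at no vertex. In type (ii), either no edge goes up at $v$ or that edge is in $N$, so there is no continuation at $v$. Second, an edge starts at most one path, because each non-terminal meets at most one edge of $N$. Third, an edge is the continuation of at most one edge, by Lemma 3.5. So tracing back from any edge identifies the only path that can contain it.

By Theorem 2.2, each $H_S$ has $k$ disjoint spanning trees made of links of weight 1. For each $i$, take the paths for the $i$th tree of every $H_S$. By induction from the singletons upward, the paths that come from $S$ and its descendants form a connector for $T\cap S$. Taking $S=V-r$ completes the proof. ∎

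**Lemma 3.7** *If $y(e)=1/3$ for every edge, then $\sigma(y)\ge K/3$.*

*Proof:* Let $P$ partition the children of $S$ into $p\ge2$ classes, and let $U=\{v:S(v)=S\}$. The vertices of $U$ are non-terminals, and no two are adjacent. Let $X_i$ consist of the children in class $i$, together with every vertex of $U$ that has at least two edges entering those children. The sets $X_i$ are disjoint, and each contains a terminal and avoids $r$. Since $S$ is tight,

$$\sum_{i=1}^p d(X_i)-d(S)\ge(p-1)K.$$

We show that the left-hand side equals $3w(P)$.

An edge with no end in $U$ contributes 2 if it joins different classes, and 0 otherwise. In the first case it gives a link of weight $2/3$ that crosses $P$.

For $v\in U$, the following table compares the total contribution of its three edges with the weight of its links that cross $P$.

| Edges going down at $v$ | Classes they enter | Contribution | Weight crossing $P$ |
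|---|---|---|---|
| 3 | 1 | 0 | 0 |
| 3 | 2 | 2 | $2/3$ |
| 3 | 3 | 3 | 1 |
| 2 | 1 | $1-1$ | 0 |
| 2 | 2 | $2-1$ | $1/3$ |

In every case the contribution is three times the weight. ∎

### 3.3 Rounding to one matching

The forest $G^*$ has maximum degree at most 3, so its edges can be partitioned into three matchings. The vector of Lemma 3.7 is their average. We combine them two at a time.

**Lemma 3.8** *Let $N$ and $N'$ be matchings, let $\alpha,\beta>0$, and put $\gamma=\alpha+\beta$. Let $y^0\in[0,1-\gamma]^E$, and let $m\ge2$ be an integer. If*

$$\sigma(y^0+\alpha\chi_N+\beta\chi_{N'})\ge\kappa,$$

*then one can find in polynomial time a matching $N''\subseteq N\cup N'$ with*

$$\sigma(y^0+\gamma\chi_{N''})\ge\Bigl(1-\frac1m\Bigr)\kappa-6\gamma m.$$

*Proof:* The symmetric difference of $N$ and $N'$ consists of vertex-disjoint alternating paths in $G^*$. We first make these paths short.

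Divide each path into consecutive blocks of $m$ edges, leaving fewer than $m$ edges at the end. From each block we will choose one edge and remove it from the matching that contains it. If the choices are uniform, each coordinate of the vector $y^0+\alpha\chi_N+\beta\chi_{N'}$ has an expectation between $1-1/m$ times its old value and its old value. So every link keeps, in expectation, at least a fraction $1-1/m$ of its weight.

Each option changes the weights by a vector of $\ell_1$-norm at most $3\gamma$. By Lemma 2.4, we can make the choices so that the strength is at least $(1-1/m)\kappa-6\gamma$.

The alternating paths of the two new matchings have at most $2m-2$ edges. Each therefore has at most $m-1$ edges from either matching. Form $N''$ from $N\cap N'$ by adding, for each path, either all of its $N$-edges or all of its $N'$-edges. Every such choice gives a matching.

Give the two options probabilities $\alpha/\gamma$ and $\beta/\gamma$. Then the expectation of $y^0+\gamma\chi_{N''}$ is the current vector. Each option adds to the weights a vector of $\ell_1$-norm at most $3\gamma(m-1)$. A second application of Lemma 2.4 thus loses at most $6\gamma(m-1)$.

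In both applications all coordinates stay in $[0,1]$, so all weights are nonnegative. ∎

*Proof of Proposition 3.2:* Partition $E-R$ into three matchings $N_1,N_2,N_3$. Their average is $1/3$ outside $R$ and 0 on $R$. Each edge of $R$ affects at most one link, so Lemma 3.7 shows that this vector has strength at least $\kappa=(K-|R|)/3$.

Let $m=\lceil\sqrt K/4\rceil$. Apply Lemma 3.8 to $N_1$ and $N_2$, with $\alpha=\beta=1/3$ and $y^0=\chi_{N_3}/3$. Then apply it to the resulting matching and $N_3$, with $\alpha=2/3$, $\beta=1/3$ and $y^0=0$. We obtain a matching $N$, disjoint from $R$, with

$$\sigma(\chi_N)\ \ge\ \kappa-\frac{2K}{3m}-10m\ \ge\ \kappa-\frac{31}{6}\sqrt K-10\ \ge\ \kappa-6\sqrt K\ \ge\ k.$$

The third inequality uses $K>324$. Lemma 3.6 now gives the required trails. ∎

The constant 3 is best possible for connectors, as West & Wu [20] observed. We include a simple example. Let $k\ge2$ and $n>k$, and let $T=\mathbb Z_n$. For each $i\in\mathbb Z_n$, add $k-1$ non-terminals, each adjacent to $i$, $i+1$ and $i+2$.

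Every nonempty proper subset of $T$ splits at least three of these $n$ triples, so $T$ is $(3k-3)$-connected. A trail between distinct terminals uses two of the three edges at some non-terminal. Hence there are at most $(k-1)n$ edge-disjoint such trails. This is fewer than the $k(n-1)$ trails in $k$ connectors.

## 4 Packing Covers of Proper Functions

We now allow many groups of terminals, where one group may be connected through the region occupied by another. We contract such a region, solve the remaining problem, and use Proposition 3.2 to extend the solution inward. This works as long as not too many edges at the contracted vertex have been used. The second conclusion of the next lemma guarantees this.

**Lemma 4.1** *Let $k$ be a positive integer with $k\le K/8-5\sqrt K$. For every graph $G$ and every $T\subseteq V$, one can find in polynomial time disjoint edge sets $F_1,\dots,F_k$ such that:*

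(a) *any two vertices of $T$ that are joined by $K$ edge-disjoint paths in $G$ are connected in every $F_i$;*

(b) *each vertex $v\notin T$ meets at most $d(v)/2+k$ edges of $F_1\cup\dots\cup F_k$.*

*Proof:* We use induction on $|T|$. If $T$ is empty, take empty sets. Otherwise, let $X$ be an inclusion-minimal set that meets $T$ and has $d(X)<K$. Such a set exists because $d(V)=0$.

Contract $X$ to a single non-terminal, and apply the induction hypothesis with terminal set $T-X$. Let $F'_1,\dots,F'_k$ be the resulting sets, and let $R$ be the set of their edges in $\delta(X)$. By (b), $|R|\le K/2+k$. Consequently,

$$\frac{K-|R|}{3}-6\sqrt K\ \ge\ \frac K6-\frac k3-6\sqrt K\ \ge\ k.$$

Now return to $G$ and replace $V-X$ by a single vertex $r$, adding $r$ as a new vertex if $X=V$. Add $K-d(X)$ dummy edges from $r$ to a terminal $t\in T\cap X$. Then $r$ has degree $K$. By the minimality of $X$, the set $(T\cap X)+r$ is $K$-connected.

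Apply Proposition 3.2 to this graph and the set $R$. The resulting trails use no dummy edge. Let $W_i$ consist of the $i$th connector, together with the trails that begin with an edge of $R\cap F'_i$.

Direct the trails of the connector away from $t$, following the tree that their ends form. Direct the other trails of $W_i$ toward $r$. Every vertex of $X$ that lies on $W_i$ is then reachable from $t$ within $X$. Let $B_i\subseteq W_i$ be an arborescence inside $X$, rooted at $t$, that spans these vertices. Put $F_i=F'_i\cup B_i$. These sets are disjoint.

To prove (a), note that $B_i$ connects all of $T\cap X$ and all ends in $X$ of edges of $F'_i$. So terminals outside $X$ that were connected by $F'_i$ in the contracted graph are connected by $F_i$ in $G$. Contraction does not lower their edge-connectivity, so this accounts for all required pairs outside $X$. No required pair is separated by $X$, since $d(X)<K$.

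To prove (b), we need only consider $v\in X-T$, since nothing has changed at vertices outside $X$. No trail ends at $v$, so its in-degree and out-degree in $W_i$ are equal. The set $F_i$ contains at most one edge directed into $v$, because $B_i$ is an arborescence and the edges of $R$ are directed out of $X$. Thus $v$ meets at most $d_{W_i}(v)/2+1$ edges of $F_i$. The $W_i$ are edge-disjoint, so summing over $i$ gives (b).

Finally, $X$ can be found in polynomial time. Start with $X=V$. For each $t\in T\cap X$ and $v\in X-t$, compute a minimum cut between $t$ and $(V-X)+v$. If one has size less than $K$, replace $X$ by its side containing $t$, and repeat. ∎

Taking $T=V$ gives the result for Steiner forests. The same sets also cover every proper $\{0,1\}$-function whose required cuts have at least $K$ edges.

**Theorem 4.2** *Let $h:2^V\to\{0,1\}$ be proper, and suppose that $d(S)\ge K$ whenever $h(S)=1$. For every positive integer $k\le K/8-5\sqrt K$, one can find in polynomial time $k$ disjoint edge sets that each cover $h$.*

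*Proof:* Apply Lemma 4.1 with $T=V$. Consider a Gomory–Hu tree of $G$, and for each tree edge $e$ let $S_e$ be one side of the cut that it defines. Gabow, Goemans, & Williamson [7] (see also [8, Lemma 3.9]) show that, for proper $h$, the value $h(S)$ is at most the maximum of $h(S_e)$ over the tree edges $e$ with exactly one end in $S$.

So if $h(S)=1$, there is a tree edge $e=uv$ with $u\in S$, $v\notin S$ and $h(S_e)=1$. The edge-connectivity between $u$ and $v$ equals $d(S_e)$, which is at least $K$. Every $F_i$ connects $u$ to $v$, and therefore meets $\delta(S)$. ∎
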